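# Long Episodes Seen Through Noise: The Horizon Dependence of Learning in Observable POMDPs

Claude

*Autonomous unpublished manuscript*

**Abstract**—We determine how the episode length $H$ affects reinforcement learning in observable partially observable Markov decision processes (POMDPs) with time-homogeneous dynamics and total reward at most one. When the state is observed exactly, the number of episodes needed is known to be independent of $H$. When it is observed with noise, the published guarantees are polynomial in $H$. For fixed numbers $S\ge 14$, $A\ge2$ and $O\ge S$ of states, actions and observations, we show that an $\varepsilon$-optimal policy costs $(\log H)^{\Theta(S^2A+SO)}/\varepsilon^2$ episodes, for large $H$ and $1/H\le\varepsilon\le1/16$. Thus (1) the dependence on the horizon is polylogarithmic, (2) it cannot be removed at any positive level of noise, and (3) its exponent is proportional to the number of model parameters. The upper bound is attained by an optimistic likelihood algorithm, and we give corresponding bounds on the regret.

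## I. Introduction

Sequential decision systems often act for a long time to earn a single outcome. A monitoring system, for example, may read a sensor millions of times and be judged by whether one intervention succeeds. Jiang and Agarwal [1] asked whether long episodes by themselves make reinforcement learning harder, once the total reward is normalized. For time-homogeneous Markov decision processes (MDPs) the answer is no: the number of episodes needed does not depend on the horizon [3], [4]. These results assume that the learner sees the state exactly. We ask what happens when the sensor is informative but sometimes wrong.

There are three difficulties. Firstly, a rare change of state looks like a rare burst of sensor errors, so transitions cannot be counted as they are in an MDP. Secondly, although recent observations suffice to estimate the state, the necessary window has length of order $\log H$. Treating each window as a state produces an MDP of size polynomial in $H$. Thirdly, a lower bound cannot keep a state hidden for long, and with a fixed number of states it cannot use a combination lock that grows with $H$.

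This paper answers the question for observable POMDPs of fixed size. Let $d=S+S^2A+SO$ be the number of model parameters. Our contributions are the following.

1. We show that the prediction errors of all candidate models are described, up to constant factors, by polylogarithmically many quadratic forms in polylogarithmic dimension.
2. We use this structure to obtain regret $\sqrt K\,(\log HK)^{O(d)}$ over $K$ episodes, against the best history-dependent policy.
3. We prove that $(\log H)^{cd}/\varepsilon^2$ episodes are necessary when $S\ge14$, for an absolute constant $c>0$ and however small the noise is. Five states, five observations and two actions already require $(\log H)^{1/2-o(1)}$ episodes.

### A. Related Work

For MDPs, Wang et al. [2] obtained polylogarithmic dependence on $H$. Li, Wang and Yang [3] removed the dependence altogether, and this was made efficient in [4] and sharpened in [5]. Logarithmic dependence is also known for latent MDPs whose hidden context is disclosed after each episode [6].

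Observability was introduced in [7]. Polynomial sample complexity under the closely related revealing conditions was proved in [8], [9]. The sharpest horizon dependence we know of is that of Chen, Bai and Mei [10], which is $H^2$ times a log-covering number. Chen et al. [11] prove a lower bound linear in $H$. Their single-step instances use time-dependent kernels and a revealing constant at most $1/(5H)$, so they do not address our setting. We know of no earlier lower bound that grows with $H$ when the dynamics are homogeneous and the sensor quality is fixed.

Our upper bound uses the filter stability theorem of Golowich, Moitra and Rohatgi [12] and the optimistic likelihood principle of [9]. Likelihood methods were used for horizon-free learning of MDPs in [13]. The square-root likelihood supermartingale [14], the stopping of Hellinger processes [15] and the elliptical potential [16] are standard tools.

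Our lower bound uses exponential tilting from sequential analysis [17]. It also splits a POMDP with a resetting action into cycles, as in, e.g., [18]. Its source of difficulty is that a $D$-parameter family contains about $n^{D/2}$ sources distinguishable from $n$ symbols. This fact is familiar from mixture stopping rules [19] and universal coding [20].

The model is set up in Section II, and the structure of its likelihood is studied in Section III. Section IV gives the algorithm and Section V the main results. Section VI lists what remains open. The two theorems are proved in the Appendix.

## II. Model Description and Preliminaries

A POMDP has $S$ states, $A$ actions and $O$ observations. Its parameter $\theta=(\mu,T,\Phi)\in[0,1]^d$ consists of an initial law, a transition kernel and an emission kernel. The kernels do not depend on time.

An episode starts in a hidden state $s_0\sim\mu$. At each step $t=1,\dots,H$, the learner chooses an action $a_t$, the state moves to $s_t\sim T(\cdot\mid s_{t-1},a_t)$, and the learner sees $y_t\sim\Phi(\cdot\mid s_t)$. A policy may use all past actions and observations, as well as private randomness.

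The trajectory $\tau=(a_1,y_1,\dots,a_H,y_H)$ earns a known return $f(\tau)\in[0,1]$. This covers nonnegative per-step rewards whose sum is at most one. Let $P_\theta^\pi$ be the law of $\tau$ under policy $\pi$, and put $V_\theta(\pi)=\mathbb E_\theta^\pi f(\tau)$ and $V^*_\theta=\max_\pi V_\theta(\pi)$.

For $\gamma\in(0,1]$, the model is *$\gamma$-observable* if all distributions $b,b'$ on the states satisfy
$$\|\Phi b-\Phi b'\|_1\ge\gamma\|b-b'\|_1 .$$
This implies $O\ge S$. No assumption is made on the transitions.

**Remark 1.** An $\alpha$-weakly revealing model in the sense of [9], meaning $\sigma_{\min}(\Phi)\ge\alpha$, is $(\alpha/\sqrt S)$-observable. When $\gamma=1$, different states have disjoint emission supports, and the observations themselves form an MDP.

We use one external result in the proofs.

**Lemma 1** (Filter stability [12, Theorem 1.3 and Section 4]). *There is an absolute constant $C_0$ with the following property. Consider a $\gamma$-observable model, any policy, $\zeta\in(0,1/2)$, and integers $t\ge\ell\ge C_0\gamma^{-4}\log(S/\zeta)$. Let $b_t$ be the posterior law of $s_t$. Let $\hat b_t$ be the output of the Bayes filter started from the uniform law at time $t-\ell$ and run on the next $\ell$ action–observation pairs. Then $\mathbb E\|b_t-\hat b_t\|_1\le\zeta$.*

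## III. Finite Windows: Structure of the Likelihood

Fix the number of episodes $K$ and set
$$M=\lceil 6OHK^2/\gamma\rceil,\quad L=\log M,\quad \ell=\lceil16C_0\gamma^{-4}\log(SM)\rceil,\quad n=2\ell+2 .$$
Let $\mathcal N$ be the set of parameters whose entries are all positive multiples of $1/M$. Then $|\mathcal N|\le M^d$.

The *window* $w_t$ consists of the last $\min(\ell,t-1)$ action–observation pairs before step $t$, followed by $a_t$. Let $Z_\theta(w)$ be the probability of the observations in $w$ under its actions. Here the starting state is uniform if $w$ has $\ell$ pairs, and has law $\mu$ if it has fewer. Let $Z_\theta(w,y)$ be the same probability with $y$ appended. Both are polynomials in $\theta$ with nonnegative coefficients and degree at most $n$.

For $\theta\in\mathcal N$, define the positive probabilities
$$q_\theta(y\mid w)=Z_\theta(w,y)/Z_\theta(w).$$
The *window model* $Q_\theta$ is the environment that draws $y_t$ from $q_\theta(\cdot\mid w_t)$.

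**Lemma 2.** *For each $\gamma$-observable $\theta^*$ there is a $\theta^\circ\in\mathcal N$ such that $\mathrm{TV}(P^\pi_{\theta^*},Q^\pi_{\theta^\circ})\le K^{-2}$ for every policy $\pi$.*

*Proof.* Let $v$ be a probability vector of length $k\le O$. The integers $1+\lfloor(M-k)v_i\rfloor$ sum to at most $M$. Add the deficit to one of them and divide by $M$. The result dominates $(1-O/M)v$, so it is within $O/M$ of $v$ in total variation. Round every distribution in $\theta^*$ in this way to get $\theta^\circ$.

Coupling the $2H+1$ random draws of an episode gives $\mathrm{TV}(P^\pi_{\theta^*},P^\pi_{\theta^\circ})\le3HO/M\le1/(2K^2)$. Each emission law has moved by at most $2O/M\le\gamma/2$ in $\ell_1$, so $\theta^\circ$ is $\gamma/2$-observable.

The one-step laws of $P_{\theta^\circ}$ and $Q_{\theta^\circ}$ agree for $t\le\ell$. For $t>\ell$ they are the images of $b_{t-1}$ and $\hat b_{t-1}$ under the same stochastic matrix. Lemma 1 with $\zeta=1/M$ and a step-by-step coupling give $\mathrm{TV}(P^\pi_{\theta^\circ},Q^\pi_{\theta^\circ})\le H/(2M)\le1/(2K^2)$. ∎

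### A. An Equivalent Form for the Prediction Error

Write $q^\circ=q_{\theta^\circ}$, and measure the error of $\theta$ on a window by
$$h_\theta(w)=\tfrac12\sum_y\Big(\sqrt{q_\theta(y\mid w)}-\sqrt{q^\circ(y\mid w)}\Big)^2 .$$
This function is nonlinear in $\theta$. However, all its cancellation can be placed in a polynomial numerator, and the remaining denominator only matters up to a constant factor.

Let $\phi(\theta)\in\mathbb R^m$ list the monomials of degree at most $n$. Then $m\le(n+1)^d$ and $\|\phi(\theta)\|_2^2\le m$.

**Lemma 3.** *The set $\mathcal N$ can be split into at most $(nL+1)^d$ cells with the following property. For each cell $c$ and window $w$ there is a positive semidefinite matrix $G_c(w)$, of trace at most $M^{2n}$, such that*
$$e^{-2}h_\theta(w)\le\phi(\theta)^\top G_c(w)\,\phi(\theta)\le e^2h_\theta(w)\qquad\text{for all }\theta\in c .$$

*Proof.* Put two parameters in the same cell if the integers $\lfloor n\log(1/\theta_i)\rfloor$ agree for every $i$. This gives the stated number of cells. Within a cell, each monomial of degree at most $n$ varies by a factor of at most $e$. The same is therefore true of $Z_\theta(w)$ and $Z_\theta(w,y)$.

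Abbreviating $q^\circ(y\mid w)$ to $q^\circ$, we have
$$h_\theta(w)=\frac12\sum_y\frac{\big(Z_\theta(w,y)-q^\circ Z_\theta(w)\big)^2}{Z_\theta(w)\big(\sqrt{Z_\theta(w,y)}+\sqrt{q^\circ Z_\theta(w)}\big)^2}.$$
Each denominator varies by a factor of at most $e^2$ within a cell. Fix $\theta_c\in c$. Let $\psi_y$ be the coefficient vector of the polynomial $Z_\theta(w,y)-q^\circ Z_\theta(w)$, divided by the square root of the corresponding denominator at $\theta_c$. Then $G_c(w)=\frac12\sum_y\psi_y\psi_y^\top$ satisfies both inequalities.

Every monomial is at least $M^{-n}$ at $\theta_c$. The undivided coefficient vector thus has $\ell_1$ norm at most $M^nZ_{\theta_c}(w)(q_{\theta_c}+q^\circ)$. The denominator is at least $Z_{\theta_c}(w)^2(q_{\theta_c}+q^\circ)$. Hence $\|\psi_y\|_2^2\le M^{2n}(q_{\theta_c}+q^\circ)$, and summing over $y$ bounds the trace. ∎

## IV. Optimistic Likelihood Learning Algorithm

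The algorithm applies optimistic maximum likelihood [9] to the window models. It keeps the models that explain the data almost as well as the best one, and follows the most promising among them. The cells and matrices of Lemma 3 appear only in the analysis.

> **Algorithm 1: Optimistic likelihood with finite windows**
>
> **Input:** $S,A,O,H,K,\gamma$ and the return $f$. Set $\beta=(d+1)L$.
>
> **for** episode $j=1,\dots,K$ **do**
>
> 1. **Compute** $\mathcal L_j(\theta)=\sum_{i<j}\sum_{t=1}^H\log q_\theta(y^i_t\mid w^i_t)$ for each $\theta\in\mathcal N$.
> 2. **Keep** $\mathcal C_j=\{\theta\in\mathcal N:\mathcal L_j(\theta)\ge\max_{\theta'}\mathcal L_j(\theta')-2\beta\}$.
> 3. **Choose** $\theta_j\in\mathcal C_j$ and a deterministic policy $\pi_j$ that jointly maximize the expected return under $Q_{\theta_j}^{\pi_j}$.
> 4. **Play** $\pi_j$ and record the windows $w^j_t$ and observations $y^j_t$.

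## V. Main Results – Regret and Sample Complexity

The regret of an algorithm on the model $\theta^*$ is
$$\mathrm{Reg}(K)=\mathbb E\sum_{j=1}^K\big(V^*_{\theta^*}-V_{\theta^*}(\pi_j)\big).$$
Given $S,A,O,\gamma$, let $K^*(H,\varepsilon)$ be the least $K$ with the following property. For every return $f$, some algorithm uses $K$ episodes and, on every $\gamma$-observable model, outputs an $\varepsilon$-optimal policy with probability at least $2/3$. Throughout, $0<\varepsilon\le1/16$.

**Theorem 1** (Upper bound). *There is an absolute constant $C$ such that, on every $\gamma$-observable model, Algorithm 1 satisfies*
$$\mathrm{Reg}(K)\le(C/\gamma^4)^{d+1}\sqrt{K\,L^{3d+3}},\qquad L=\log\lceil6OHK^2/\gamma\rceil .$$
*Consequently $K^*(H,\varepsilon)\le C'\varepsilon^{-2}(\log(H/\varepsilon))^{3d+3}$, where $C'$ depends only on $S,A,O,\gamma$.*

*Discussion.* The number of distinct windows is polynomial in $H$, but it does not enter the bound. By Lemma 3, the errors on different windows share a low-dimensional representation, so data from visited windows controls the error on unvisited ones. The proof is in Appendix A.

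For the converse, define
$$D_1=(S-4)(O-4),\qquad D_2=k_2(k_2-1)(A-1),\qquad k_2=\lfloor(S-8)/3\rfloor .$$
Let $D=\max(D_1,D_2)$ if $S\ge14$, and $D=D_1$ otherwise.

**Theorem 2** (Lower bound). *Let $O\ge S\ge5$, $A\ge2$, $\gamma\in(0,1)$ and $\delta>0$. There is an $H_0=H_0(S,A,O,\gamma,\delta)$ such that, for all $H\ge H_0$ and $\varepsilon\le1/16$,*
$$K^*(H,\varepsilon)\ge\frac{(\log H)^{D/2-\delta}}{\varepsilon^2}.$$
*Moreover, if $K\ge64(\log H)^{D/2-\delta}$, every algorithm has regret at least $\frac16\sqrt{K(\log H)^{D/2-\delta}}$ on some $\gamma$-observable model. In the hard instances, one observation pays reward $1$ and occurs at most once per episode, and all others pay $0$.*

*Discussion.* For $S\ge14$ we have $D_1\ge SO/2$ and $D_2\ge S^2A/256$, so $D\ge d/260$. For large $H$ and $1/H\le\varepsilon\le1/16$, the two theorems therefore give
$$K^*(H,\varepsilon)=\frac{(\log H)^{\Theta(S^2A+SO)}}{\varepsilon^2},$$
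with absolute constants in the exponent. In particular, no guarantee of the form $F(S,A,O,\gamma,\varepsilon)(\log H)^{C}$ with an absolute $C$ is possible, whatever the function $F$. This holds for every $\gamma<1$. At $\gamma=1$, problems with such per-step rewards are MDPs and have no horizon dependence [3], [4].

The hard instances work as follows. An episode consists of short rounds, a tiny fraction of which are secretly active. The learner gains by making a claim during an active round, but can afford only about $\sqrt H$ claims. It must therefore wait for unusual words of length of order $\log H$. Which words to wait for depends on $D$ unknown parameters, each to precision about $(\log H)^{-1/2}$. Active rounds are too rare to be studied passively, and each claim tests essentially one candidate. Appendices B and C give the proof.

## VI. Discussion and Directions

We have determined the exponent of $\log H$ up to an absolute constant factor, but not its exact value. When $S$ and $O/(SA)$ are large, it lies between roughly $SO/2$ and $3SO$.

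The results are statistical, and Algorithm 1 searches over a large class of models. It would be useful to attain the same rate with less computation. Another direction is the multi-step revealing case, in which the state is visible only under particular action sequences and Lemma 1 is unavailable.

## Appendix

### A. Proof of Theorem 1

We first pass from one-step errors to trajectory laws without losing a factor of $H$.

**Lemma 4.** *Fix $\theta\in\mathcal N$ and a deterministic policy $\pi$. Let $\Lambda=\sum_{t=1}^Hh_\theta(w_t)$ and $\lambda=\mathbb E\min(1,\Lambda)$, with the expectation taken under $Q^\pi_{\theta^\circ}$. Then $\mathrm{TV}(Q^\pi_\theta,Q^\pi_{\theta^\circ})\le9\sqrt\lambda$.*

*Proof.* Write $h_t=h_\theta(w_t)$, which is known before step $t$, and put
$$Y_t=\prod_{i\le t}\sqrt{q_\theta(y_i\mid w_i)/q^\circ(y_i\mid w_i)}.$$
The process $Y_t^2$ is a martingale of mean one. The conditional mean of $Y_t$ is $Y_{t-1}(1-h_t)$.

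Let $\sigma$ be the first $t<H$ with $Y_t>2$ or $h_1+\dots+h_{t+1}>1$, and let $\sigma=H$ if there is none. Optional stopping gives
$$\mathbb E(Y_\sigma-1)^2=2(1-\mathbb EY_\sigma)=2\,\mathbb E\sum_{t\le\sigma}Y_{t-1}h_t\le4\lambda .$$
Hence $\Pr(\sigma<H)\le\Pr(Y_\sigma>2)+\Pr(\Lambda>1)\le5\lambda$. The total variation distance is
$$\mathbb E(1-Y_H^2)_+\le\Pr(\sigma<H)+2\,\mathbb E|1-Y_\sigma|\le5\lambda+4\sqrt\lambda\le9\sqrt\lambda.\qquad∎$$

*Step 1: Changing the environment.* By Lemma 2, the laws of the whole $K$-episode run under $P_{\theta^*}$ and $Q_{\theta^\circ}$ differ by at most $1/K$ in total variation. The value of any policy differs by at most $K^{-2}$. The two regrets therefore differ by at most $3$. From now on the environment is $Q_{\theta^\circ}$.

*Step 2: The confidence sets.* Since $(1-h)e^h\le1$, for each $\theta$ the process
$$\exp\Big(\tfrac12\mathcal L_j(\theta)-\tfrac12\mathcal L_j(\theta^\circ)+\sum_{i<j}\sum_th_\theta(w^i_t)\Big)$$
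is a nonnegative supermartingale started at one. By Ville's inequality and a union bound, the exponent is at most $\beta$ for all $j$ and $\theta$, except with probability $M^de^{-\beta}\le1/K$. Call this event $\mathcal E$.

On $\mathcal E$ we have $\mathcal L_j(\theta)\le\mathcal L_j(\theta^\circ)+2\beta$ for all $\theta$, so $\theta^\circ\in\mathcal C_j$. Also $\mathcal L_j(\theta_j)\ge\mathcal L_j(\theta^\circ)-2\beta$, so
$$\sum_{i<j}\sum_th_{\theta_j}(w^i_t)\le2\beta.\tag{1}$$

*Step 3: A potential for each cell.* Define
$$\Gamma_{c,j}=\frac1mI+\sum_{i<j}\sum_tG_c(w^i_t).$$
Let $c$ be the cell containing $\theta_j$, and put
$$\Lambda_j=\sum_th_{\theta_j}(w^j_t),\qquad z_j=\operatorname{tr}\Big(\Gamma_{c,j}^{-1}\sum_tG_c(w^j_t)\Big).$$
On $\mathcal E$, Lemma 3 and (1) give $\phi(\theta_j)^\top\Gamma_{c,j}\phi(\theta_j)\le1+2e^2\beta$. For positive semidefinite $G$ we have $\phi^\top G\phi\le(\phi^\top\Gamma\phi)\operatorname{tr}(\Gamma^{-1}G)$. A second use of Lemma 3 thus gives $\Lambda_j\le e^2(1+2e^2\beta)z_j\le120\beta z_j$.

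We also have $\min(1,z)\le2\log(1+z)$, and $1+\operatorname{tr}X\le\det(I+X)$ for positive semidefinite $X$. Therefore
$$\min(1,\Lambda_j)\le240\beta\log\frac{\det\Gamma_{c,j+1}}{\det\Gamma_{c,j}}.$$
In every cell the log-determinant is nondecreasing. By the trace bound, its total increase is at most $m\log(1+KHM^{2n})\le2m(n+1)L$. Summing over episodes and cells gives, on $\mathcal E$,
$$\sum_{j\le K}\min(1,\Lambda_j)\le\Xi:=480(d+1)(n+1)^{2d+1}L^{d+2}.$$

*Step 4: Conclusion.* Whenever $\theta^\circ\in\mathcal C_j$, optimism bounds the regret of episode $j$ by $\mathrm{TV}(Q^{\pi_j}_{\theta_j},Q^{\pi_j}_{\theta^\circ})$. Apply Lemma 4 conditionally on the past, and then the Cauchy–Schwarz inequality. Accounting for $\mathcal E^c$ and Step 1, we get
$$\mathrm{Reg}(K)\le9\sqrt{K(\Xi+1)}+4 .$$
Since $n+1=O(\gamma^{-4}L)$, this is the stated bound.

For the sample complexity, output $\pi_j$ with $j$ uniform in $\{1,\dots,K\}$. By Markov's inequality it is $\varepsilon$-optimal with probability at least $2/3$ once $\mathrm{Reg}(K)\le K\varepsilon/3$. This holds for the stated number of episodes. ∎

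### B. Preliminary Results Towards Proving Theorem 2

Fix an integer $r\ge2$ and let $\eta=(1-\gamma)/10$. Below, constants and the meaning of "large $H$" may depend on $S,A,O,\gamma,r$, but not on $\varepsilon$.

**The base model.** The states are *ready*, *win*, *end*, an idle state $0$ and active states $1,\dots,k$. Episodes start in *ready*. The actions are *claim* and the waiting actions $1,\dots,A-1$.

The three named states emit their own names, and only the observation *win* pays a reward. The other states emit letters from an alphabet $\mathcal Y\supseteq\{0,\dots,k\}$. The idle state emits from a fixed law $p$ with full support on $\mathcal Y$ and $p(0)=1-\eta$. Put
$$B=\frac4{\min_yp(y)},\qquad\kappa=H^{-1/2},\qquad x=H^{1/(4r)},\qquad C_1=1024B,\qquad\omega=\frac{C_1\varepsilon\kappa}x .$$
Note that $x^{2r}=\kappa H$, and that $\omega\le1/2$ for large $H$. The transitions are as follows.

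| State | Under a waiting action | Under *claim* |
|---|---|---|
| *ready* | moves as state $0$ w.p. $1-\omega$, and as state $k$ w.p. $\omega$ | *win* or *end*, w.p. $1/2$ each |
| $0$ | stays w.p. $1/4$; otherwise *ready* | *win* or *end*, w.p. $\kappa/2$ each; otherwise *ready* |
| $1,\dots,k$ | to an active state as specified below; otherwise *ready* | *win* |
| *win*, *end* | *end* | *end* |

For a law $\nu$ on $\mathcal Y$, define
$$g_\nu(y)=(p(y)/4)^{1-1/(2r)}\,\nu(y)^{1/(2r)},\qquad|g_\nu|=\sum_yg_\nu(y).$$
Hölder's inequality gives $|g_\nu|\le1/2$. We use two families of models, each indexed by a parameter $u$.

**Family I (dimension $D_1$).** Take $k=S-4$ and $|\mathcal Y|=O-3$. The parameter is a list $u=(u_1,\dots,u_k)$ of laws on $\mathcal Y$. State $i$ emits from $g_{u_i}/|g_{u_i}|$. Under any waiting action it moves to $i+1$, cyclically, with probability $|g_{u_{i+1}}|$. We restrict $u_i$ to a fixed open set of laws close enough to the point mass at $i$ that state $i$ emits the letter $i$ with probability at least $1-\eta$.

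**Family II (dimension $D_2$).** Take $k=k_2$ and $\mathcal Y=\{0,\dots,k\}$. Each active state $i$ always emits the letter $i$. The parameter consists of laws $u_{i,a}$ on $\{1,\dots,k\}$, one for each active state $i$ and waiting action $a$, with all entries greater than $1/(2k)$. Under $a$, state $i$ moves to the active state $i'$ with probability $g_{u_{i,a}}(i')$.

**The monitor.** In Family II the learner could study one action at a time. To prevent this, we add a known mechanism that makes it cycle through the waiting actions. Let $a^+$ be the cyclic successor of $a$ among them, and let $W=H^{1/(2A)}$.

Each state other than *win* and *end* carries a flag in $\{0,+,-\}$, initially $0$. Its observation includes an independent reading of the flag, which takes each wrong value with probability $\eta$. A step proceeds as follows.

- If the flag is $\pm$ and a waiting action $a$ is played, the monitor *fires* with probability $W^{\mp a-A}$. In all other cases it does not fire.
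- If it fires, the state becomes *win* or *end*, with probability $1/2$ each.
- Otherwise the base transition occurs and a fresh flag is drawn independently. After a waiting action $a$, the new flag is $\pm$ with probability $\frac1{32}W^{\pm a^+-A}$. After *claim* it is $0$.

This uses $3k+8\le S$ states and equally many observations. We pad with unreachable states that emit their own symbols.

A step $t$ is a *violation* if neither *win* nor *end* has yet been reached, both $a_{t-1}$ and $a_t$ are waiting actions, and $a_t\ne a_{t-1}^+$. Family I has no monitor, and none of its steps counts as a violation.

**Lemma 5.** *(a) All these models are $\gamma$-observable. (b) Along any action sequence without violations, the monitor fires with probability at most $1/16$. (c) Under any policy, the expected number of violations is at most $32H/(\eta W)$.*

*Proof.* (a) Each state has a distinct symbol that it emits with probability at least $1-5\eta$. Hence $\Phi=(1-5\eta)J+5\eta F$, where $J$ is the matrix of an injection and $F$ is stochastic. It follows that $\|\Phi z\|_1\ge(1-10\eta)\|z\|_1=\gamma\|z\|_1$.

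(b) When $a_t=a_{t-1}^+$, each sign contributes $W^{-2A}/32=1/(32H)$ to the probability of firing at step $t$.

(c) The current flag has so far influenced only its own reading. Every reading has probability at least $\eta$ under every flag. The posterior probability of each flag is thus at least $\eta$ times its prior. At a violation, one of the two signs therefore gives a conditional firing probability of at least $\eta W/(32H)$. The monitor fires at most once. ∎

**Rounds.** A round starts at each visit to *ready* and lasts until the next visit to *ready*, *win* or *end*. By the first row of the table, we may regard each round as independently *active* with probability $\omega$ and *idle* otherwise.

A *word* $v$ is the sequence of letters $y_1,\dots,y_{|v|}$ seen so far in a round, together with the waiting actions played. Define
$$I(v)=\prod_t\frac{p(y_t)}4,\qquad U_u(v)=\prod_tu_{c_t}(y_t),\qquad R_u(v)=\Big(\frac{U_u(v)}{I(v)}\Big)^{1/(2r)}.$$
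In Family I, $c_t\in\{1,\dots,k\}$ is $t$ modulo $k$. In Family II, $c_t=(y_{t-1},a_t)$ with $y_0=k$, and $U_u(v)=0$ if $v$ contains the letter $0$.

In the base model, under the given waiting actions, an idle round begins with $v$ with probability $I(v)$. An active round does so with probability $I(v)R_u(v)$. Over words of length $t$, the weights $U_u$ sum to $1$ and the weights $I$ sum to $4^{-t}$. Each new letter multiplies $R_u^{2r}$ by at most $B$.

**Lemma 6.** *For large $H$, every $u$ has $V_u^*\ge\frac12+2\varepsilon$.*

*Proof.* Consider the following policy. It ignores the flag readings, plays the waiting actions in cyclic order, and claims as soon as the current word has $R_u(v)\ge x$. It also claims at steps $H-1$ and $H$.

Two successive claims always reach *win* or *end*. Every way of doing so is a fair coin, except a claim in an active state. The value is therefore $(1+G)/2$, where $G$ is the probability of such a claim. By Lemma 5(b), $G\ge\frac{15}{16}G_0$, where $G_0$ is the same probability without the monitor.

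Let $n_1=\lceil\log_4(2\sqrt H)\rceil$. Words of length $n_1$ with $R_u<x$ have total $U_u$-weight at most $x^{2r}4^{-n_1}\le1/2$. So the words of length at most $n_1$ at which $R_u$ first reaches $x$ have total $U_u$-weight at least $1/2$. At each of them,
$$I R_u=U_uR_u/R_u^{2r}\ge U_u\,x/(B\kappa H).$$
A round thus produces an active claim within $n_1+1$ steps with probability at least $\omega x/(2B\kappa H)=512\varepsilon/H$.

All first-crossing words together have $I$-weight at most $x^{-2r}$. A round therefore reaches *win* or *end* through an idle threshold claim with probability at most $\kappa x^{-2r}=1/H$.

Each step ends the current round with probability at least $1/2$, so rounds have mean length at most $2$. Fix $i\le H/16$. Round $i$ can fail to start by time $H/2$ for three reasons:

- an earlier active claim, with probability at most $G_0$;
- an earlier idle claim that reaches *win* or *end*, with probability at most $1/16$;
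- earlier rounds that last more than $H/2$ steps in total, with probability at most $1/4$ by Markov's inequality.

Active claims in different rounds are disjoint events. For large $H$ there are at least $H/32$ values of $i$, and $H/2+n_1+1\le H-2$. Hence $G_0\ge16\varepsilon(\frac{11}{16}-G_0)$. As $\varepsilon\le1/16$, this gives $G_0\ge11\varepsilon/2$ and $G\ge4\varepsilon$. ∎

**A finite set of candidates.** Use the family of dimension $D$, and put
$$n_0=\Big\lfloor\frac{\log H}{4A\log B}\Big\rfloor,\qquad\Delta=\frac{\log n_0}{\sqrt{n_0}}.$$
Then $B^{n_0}\le\sqrt W$. The allowed parameters form a fixed open set of dimension $D$. It contains a grid $\mathcal U$ of $N=\Theta(\Delta^{-D})$ points, any two of which differ by at least $\Delta$ in some coordinate. Define
$$F(v)=\frac1N\sum_{u\in\mathcal U}R_u(v)^2,\qquad\Psi(v)=I(v)F(v)^r=\Big(\frac1N\sum_{u\in\mathcal U}U_u(v)^{1/r}\Big)^r .$$
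By the reverse Minkowski inequality, the sum of $\Psi$ over the one-letter extensions of $v$ under a given action is at most $\Psi(v)$.

**Lemma 7.** *For large $H$ and any fixed sequence of $n_0$ waiting actions without violations, $\sum_{|v|=n_0}\Psi(v)\le2N^{1-r}$.*

*Proof.* Take distinct $u,u'\in\mathcal U$. For some index $c$, the laws $u_c$ and $u'_c$ are at total variation distance at least $\Delta$. Hence $\sum_y\sqrt{u_c(y)u'_c(y)}\le1-\Delta^2/2$. Evaluate $\sum_v\sqrt{U_u(v)U_{u'}(v)}$ by summing over letters from last to first. Every step contributes a factor of at most one.

In Family I, the index $c$ occurs once in every $k$ steps. In Family II, write $c=(i,a)$. Every block of $2A$ steps contains a step with action $a$ that is not the first of the block. The preceding letter equals $i$ with weight at least $1/(2k)$, so these two steps contribute at most $1-\Delta^2/(4k)$. In both families there is thus a constant $c_0>0$ with
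$$\sum_v\sqrt{U_u(v)U_{u'}(v)}\le e^{-c_0n_0\Delta^2}=e^{-c_0\log^2n_0}.$$

Expand $\sum_v\Psi(v)$ as an average over $r$-tuples from $\mathcal U$. Constant tuples contribute $N^{1-r}$ in total. Every other tuple contains a distinct pair, so by Hölder's inequality its sum over $v$ is at most $e^{-(2c_0/r)\log^2n_0}$. Since $N$ is at most polynomial in $n_0$, this is at most $N^{1-r}$ for large $H$. ∎

Let $P_0$ be the *null model* obtained by setting $\omega=0$. Its trajectory laws do not depend on $u$, and every policy has value at most $1/2$ in it.

**Lemma 8.** *For large $H$, every policy $\pi$ satisfies*
$$\frac1N\sum_{u\in\mathcal U}\mathrm{KL}(P_0^\pi\,\|\,P_u^\pi)\le\rho\,\varepsilon^2,\qquad\rho:=5C_1^2N^{-(1-1/r)}.$$

*Proof.* Collect the randomness of the policy and of the monitor in an independent seed. Given the seed, the interaction is a deterministic policy in the base model, cut off when the monitor fires or time runs out. By data processing, it suffices to bound the divergence with the seed included.

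*One round.* Condition on the seed and on earlier rounds. The policy defines a tree of words, and at each word it waits, claims or is cut off. Let $\nu_0$ and $\nu_u$ be the laws of the round's transcript when it is idle and active, respectively. Then $\nu_u\ll\nu_0$. Since $-\log(1+z)\le-z+z^2$ for $z\ge-1/2$,
$$\mathrm{KL}\big(\nu_0\,\|\,(1-\omega)\nu_0+\omega\nu_u\big)\le\omega^2\sum\nu_u^2/\nu_0 .$$
The transcripts whose final word is $v$ contribute to the last sum as follows.

- Waiting and then returning to *ready* contributes at most $\frac43I(v)R_u(v)^2$.
- A cutoff, or a claim at the empty word, contributes $I(v)R_u(v)^2$.
- A claim at a nonempty word contributes $\frac2\kappa I(v)R_u(v)^2$.

By Hölder's inequality, $\sum_{|v|=t}IR_u^2=\sum_{|v|=t}I^{1-1/r}U_u^{1/r}\le2^{-t}$. The first two kinds of transcript thus contribute less than $3$ in total.

There are at most $H$ rounds, so the chain rule gives
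$$\frac1N\sum_u\mathrm{KL}(P_0^\pi\|P_u^\pi)\le3H\omega^2+\frac{2\omega^2}\kappa\,\mathbb E_0\sum_{\text{claims}}F(v).\tag{2}$$
The sum is over claims at nonempty words. In the null model each such claim reaches *win* or *end* with probability $\kappa$, so their expected number is at most $1/\kappa$.

*Short claims.* If $|v|<n_0$, then $F(v)\le B^{n_0/r}\le x$. These claims contribute at most $x/\kappa$ to the expectation in (2).

*Long claims.* Condition again on the seed and on earlier rounds. The expectation of $F(v)^r$ on the event of a claim with $|v|\ge n_0$ is the sum of $\Psi(v)$ over a prefix-free set of words. This is at most the sum of $\Psi$ over the words of length $n_0$ in the tree.

The words without violations contribute at most $2N^{1-r}$, by Lemma 7. Indeed, in Family II their actions are determined by the first action of the round, and in Family I the actions are irrelevant. Every other word has $\Psi(v)\le B^{n_0}I(v)\le\sqrt W\,I(v)$. The $I$-weights of these other words sum to at most the conditional null probability that the round contains a violation.

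Summing over rounds and using Lemma 5(c), we obtain for large $H$
$$\mathbb E_0\sum_{\text{long claims}}F(v)^r\le2HN^{1-r}+\frac{32H}{\eta\sqrt W}\le3HN^{1-r}.$$
The last step holds because $W$ is a power of $H$, whereas $N$ is polylogarithmic. Hölder's inequality and the identity $(\kappa H)^{1/r}=x^2$ now give
$$\mathbb E_0\sum_{\text{long claims}}F(v)\le\kappa^{-(1-1/r)}\big(3HN^{1-r}\big)^{1/r}\le\frac{2x^2}\kappa N^{-(1-1/r)}.$$

Substitute these bounds in (2), with $\omega=C_1\varepsilon\kappa/x$ and $H\kappa^2=1$. The right side is at most
$$C_1^2\varepsilon^2\big(3x^{-2}+2x^{-1}+4N^{-(1-1/r)}\big).$$
Since $x$ is a power of $H$, this is at most $\rho\varepsilon^2$ for large $H$. ∎

### C. Proof of Theorem 2

Call a policy *good for $u$* if its value in model $u$ is at least $\frac12+\varepsilon$. By Lemma 6, every $\varepsilon$-optimal policy is good. If $\pi$ is good for $u$, then $\mathrm{TV}(P_0^\pi,P_u^\pi)\ge\varepsilon$, and Pinsker's inequality gives $\mathrm{KL}(P_0^\pi\|P_u^\pi)\ge2\varepsilon^2$. By Lemma 8, each policy is therefore good for at most a fraction $\rho/2$ of $\mathcal U$.

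Consider an algorithm that uses $K$ episodes. Under the null model, the law of the policies it plays does not depend on $u$. By the chain rule and Lemma 8, the divergence of its whole run under the null from its run under $u$ averages at most $K\rho\varepsilon^2$ over $\mathcal U$.

Suppose that it succeeds with probability at least $2/3$ for every $u$. Average over $u$ and apply the Pinsker and Jensen inequalities to get
$$\frac23\le\frac\rho2+\sqrt{\frac{K\rho\varepsilon^2}2}.$$
For large $H$ we have $\rho\le1/3$, and hence
$$K\ge\frac1{2\rho\varepsilon^2}=\frac{N^{1-1/r}}{10C_1^2\varepsilon^2},\qquad N=\Theta\Big(\frac{(\log H)^{D/2}}{(\log\log H)^D}\Big).$$
Choosing $r$ with $D/(2r)<\delta$ proves the sample complexity bound for large $H$.

For the regret bound, put $\varepsilon=\frac12\sqrt{(\log H)^{D/2-\delta}/K}$, which is at most $1/16$ by assumption. Suppose an algorithm had regret at most $K\varepsilon/3$ on every model. A uniformly chosen one of its $K$ policies would then be $\varepsilon$-optimal with probability at least $2/3$. This contradicts the bound just proved, because $K<(\log H)^{D/2-\delta}/\varepsilon^2$. On some model the regret therefore exceeds $K\varepsilon/3=\frac16\sqrt{K(\log H)^{D/2-\delta}}$. ∎
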